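# An Adaptive Filtering Approach to Efficient Estimation of Integrated Quarticity under Stable-Like Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate integrated quarticity (IQ), and every other integrated power of volatility, at the rate $\sqrt N$ and with the efficient asymptotic variance when price jumps may have infinite variation. The small jumps must be stable-like, with finitely many activity indices bounded away from two and with some regularity in time. They may be asymmetric, and their intensities and indices may be unknown, random and time-varying. Volatility may be any semimartingale bounded away from zero. Among the $N$ equally spaced returns, $O_P(N^\rho)$ may be recorded with arbitrary errors, provided $\rho<1/2$. The estimator evaluates a local characteristic function statistic at many frequencies and removes the jump bias with a filter chosen by linear programming. We also show that robust neighborhood truncation estimators lose the rate $\sqrt N$ under symmetric stable jumps of any index above one.

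**Keywords:** Integrated Quarticity, Power Variation, Infinite Variation Jumps, Adaptive Filtering, Efficiency, High-Frequency Data

**JEL classification:** C14; C22; C58.

## 1 Introduction

The precision of a realized volatility measure depends on the fourth power of volatility. Inference from intraday data therefore calls for estimates of nonlinear volatility functionals, and these estimates must separate diffusive movements from jumps. Separation is hardest when small jumps are so frequent that they are not summable. The evidence in Aït-Sahalia and Jacod (2009) suggests that this case is relevant for individual stocks.

To fix ideas, let $\sigma_t$ be the spot volatility over the trading day $[0,1]$ and write
$$PV(p)=\int_0^1\sigma_t^p\,dt,\qquad IV=PV(2),\qquad IQ=PV(4).$$
Andersen, Dobrev and Schaumburg (2014), henceforth ADS, estimate $PV(p)$ from order statistics of short blocks of returns. Their Proposition 1 shows that these robust neighborhood truncation (RNT) estimators satisfy
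$$\sqrt N\,\big(RNT_N-PV(p)\big)\xrightarrow{\text{Stable }\mathcal L}\mathcal N\big(0,\ \eta\,PV(2p)\big),\tag{1}$$
for a constant $\eta$. They take $p$ to be an even integer, volatility to be a jump-diffusion, and jumps to be of finite activity. They leave infinite activity open.

Jacod and Rosenbaum (2013), henceforth JR, obtain the efficient constant $\eta=p^2/2$ for jumps of activity below one. Li, Liu and Xiu (2019) obtain it with a jackknife. Above activity one, the $\sqrt N$ theory that we know of for stochastic volatility models concerns the linear functional $IV$. It begins with Jacod and Todorov (2014) and assumes that small jumps are stable-like. We are not aware of a corresponding result for $IQ$.

Nonlinearity changes the problem. A local variance estimate carries a jump bias, and the test function turns this bias into a series of powers and cross products. If the activity index moves over time, the series has a continuum of unknown exponents. In addition, the sampling error of the local estimate interacts with movements in volatility and in the jump measure.

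Our main contribution is to establish (1), with $\eta=p^2/2$, for all $p>0$ and for stable-like jumps whose indices may lie anywhere below a bound $\bar\beta<2$. The precise conditions are Assumptions 1 and 2 below. They include the conditions under which ADS prove (1). The result extends to smooth functions of volatility and yields feasible inference for $IQ$. A second contribution is to show that a new estimator is needed, since (1) fails for every RNT estimator under symmetric stable jumps of index above one.

The construction draws on several earlier ideas. Local characteristic functions at slowly vanishing frequencies, and debiasing across frequencies, are due to Jacod and Todorov (2014). Jacod and Reiß (2014) use the modulus of the characteristic function. The jackknife follows Li, Liu and Xiu (2019). Selecting a filter by convex optimization, and the commutation argument in Lemma 5, come from adaptive signal recovery; see Juditsky and Nemirovski (2009) and Ostrovsky et al. (2016). We show that, within short time windows, one filter removes the entire nonlinear jump bias while leaving the efficient error term unchanged.

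Section 2 describes the setting and existing results. Section 3 develops the estimator and its limit theory. Section 4 examines specific jump models, and Section 5 concludes. The proofs are in the Appendix.

## 2 Overview of Jump-Robust Estimation

### 2.1 The Theoretical Setting

We work on a filtered probability space satisfying the usual conditions. Put $t_i=i/N$ and $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$.

**Assumption 1** *The log-price is*
$$Y_t=Y_0+\int_0^t\sigma_{s-}\,dB_s+X_t .$$
*Here $B$ is a Brownian motion and $\sigma$ is a semimartingale with $\inf_{t\le1}\sigma_t>0$ a.s. The process $X$ is an Itô semimartingale with no continuous martingale part, drift $a_t$ and spot Lévy measure $F_t$. For some $\rho<1/2$, the observed returns $r_1,\dots,r_N$ satisfy $r_i=\Delta_iY$ for all but $O_P(N^\rho)$ indices.*

The exceptional returns may have any size and location. They accommodate recording errors, bounce-backs and any additional finite activity jump process.

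We write $c_t=\sigma_t^2$ and describe $X$ through its spot characteristic exponent,
$$\psi_t(v)=-\mathrm iva_t+\int\big(1-e^{\mathrm ivx}+\mathrm ivx\mathbf 1_{\{|x|\le1\}}\big)F_t(dx).$$

**Assumption 2** *There are constants $0\le\alpha<1<\bar\beta<2$ and $H\in\big(\frac{\bar\beta-1}2,\frac12\big]$, and an integer $d$, such that for $v\ge1$,*
$$\psi_t(v)=-\mathrm ivb_t+\varphi_t(v)+R_t(v),\qquad \operatorname{Re}\varphi_t(v)=\sum_{j=1}^dA^j_t\,v^{\beta^j_t},\qquad 0\le\beta^j_t\le\bar\beta .$$
*All these processes are progressively measurable, $b$ and $A^j$ are real, and the following hold.*

*(i) For each $\epsilon>0$ there are a stopping time $\tau$ with $P(\tau\le1)<\epsilon$, a constant $K$ and a bounded nondecreasing deterministic function $\Gamma$ such that, for all $v\ge1$,*
$$|b_t|+\sum_j|A^j_t|+v^{-\bar\beta}|\varphi_t(v)|+v^{-\alpha}|R_t(v)|\le K\qquad(t<\tau),$$
$$E\big[|\varphi_t(v)-\varphi_s(v)|^2\mathbf 1_{\{t<\tau\}}\big]\le v^{2\bar\beta}(\Gamma_t-\Gamma_s)^{2H}\qquad(s\le t).$$

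*(ii) Almost surely there are $\nu<\infty$ and $\kappa\in(0,1]$, possibly random, such that for every nondegenerate interval $I\subset[0,1]$ the set $\{\beta^j_t:t\in I,\ j\le d\}$ is covered by $\nu$ intervals of length $|I|^\kappa$.*

The term $R$ represents unrestricted jumps of activity $\alpha<1$, and $\varphi$ represents the stable-like jumps. The imaginary part of $\varphi$, which captures asymmetry, need not have a power form. Condition (ii) holds if the paths of the $\beta^j$ are Hölder continuous, of any positive order, between finitely many breaks. Section 4.1 gives sufficient conditions in terms of $F_t$.

### 2.2 Alternative Estimators

The table lists the closest central limit theorems (CLTs) at the rate $\sqrt N$.

| Study | Target | Price jumps | Efficient |
|---|---|---|---|
| ADS | $PV(p)$, $p$ even | finite activity | in general no |
| JR; Li, Liu and Xiu (2019) | $\int g(c_t)dt$ | activity below 1 | yes |
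| Jacod and Todorov (2014) | $IV$ | one constant index $\beta\in[1,2)$ | if $\beta>1$, and $\beta<3/2$ or jumps are symmetric |
| Boniece et al. (2022) | $IV$ | one constant index in $(1,8/5)$ | yes |
| Proposition 1 below | $\int g(c_t)dt$ | several random indices in $[0,\bar\beta]$, $\bar\beta<2$ | yes |

Jacod and Todorov (2016, 2018) extend the $IV$ theory to several indices and to noisy data. Our contribution concerns nonlinear $g$.

Some restriction on the jumps is unavoidable. Jacod and Reiß (2014) prove that the rate $\sqrt N$ cannot hold uniformly when one only bounds the jump activity by a number above one. Their argument compares two constant variances, so it applies to $IQ$ as well. Liu (2026) strengthens their lower bound using jump measures that vary freely in time.

## 3 Adaptive Signature Filtering

### 3.1 Construction

Let $g$ be a function on $(0,\infty)$. The target is $\int_0^1g(c_t)dt$, so $g(x)=x^{p/2}$ gives $PV(p)$. Set
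$$m=\lfloor N^{2/5}\rfloor,\qquad M=\big\lceil e^{(\log N)^{2/3}}\big\rceil,\qquad L=\big\lceil(\log N)^{1/2}\big\rceil,\qquad u_l=\frac{2^{-l}}M,\quad 0\le l\le2L .$$
For a set $I$ of indices, let $\hat c_I(u)$ be the point of $[1/M,M]$ nearest to
$$-\frac2{u^2}\log\Big|\frac1{|I|}\sum_{i\in I}e^{\mathrm iu\sqrt N r_i}\Big|,$$
with $\hat c_I(u)=M$ if the average vanishes.

First, divide the first $2mn$ returns, where $n=\lfloor N/(2m)\rfloor$, into consecutive blocks $I_1,\dots,I_n$. Each block has two halves $I_k'$ and $I_k''$ of $m$ returns. The block functional is
$$f_k(u)=2g\big(\hat c_{I_k}(u)\big)-\tfrac12g\big(\hat c_{I_k'}(u)\big)-\tfrac12g\big(\hat c_{I_k''}(u)\big).$$

Second, collect the blocks into windows $\mathcal K_q=\{k:(q-1)n/M<k\le qn/M\}$, $q=1,\dots,M$. The *signature* of window $q$ is the sequence
$$S_q(l)=\frac{2m}N\sum_{k\in\mathcal K_q}f_k(u_l),\qquad l=0,\dots,2L .$$

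Third, consider the filters
$$\mathcal W=\Big\{w\in\mathbb R^{L+1}:\ \sum_{j=0}^Lw_j=1,\ \sum_{j=0}^L|w_j|\le2^L\Big\},\qquad (w*S)(l)=\sum_{j=0}^Lw_jS(l+j).$$
In each window, choose the filter that makes the signature as flat as possible. That is, let $(\hat w_q,\hat\theta_q)$ be any measurable solution of the linear program
$$\min_{w\in\mathcal W,\ \theta\in\mathbb R}\ \max_{0\le l\le L}\big|(w*S_q)(l)-\theta\big|.\tag{2}$$
The *adaptive signature filter* estimator is
$$ASF_N(g)=\sum_{q=1}^M\hat\theta_q .$$
We write $ASF_N(p)$ when $g(x)=x^{p/2}$.

### 3.2 Theory

**Proposition 1** *Let Assumptions 1 and 2 hold. Let $g$ be infinitely differentiable on $(0,\infty)$, with $|g'(x)|\le C(x^a+x^{-a})$ for some constants $C$ and $a$. Then*
$$\sqrt N\Big(ASF_N(g)-\int_0^1g(c_t)\,dt\Big)\xrightarrow{\text{Stable }\mathcal L}\mathcal N\Big(0,\ 2\int_0^1c_t^2\,g'(c_t)^2\,dt\Big).$$
*The convergence is joint over finitely many such functions, with conditional covariances $2\int_0^1c_t^2g_1'(c_t)g_2'(c_t)dt$. In particular, for every $p>0$,*
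$$\sqrt N\big(ASF_N(p)-PV(p)\big)\xrightarrow{\text{Stable }\mathcal L}\mathcal N\Big(0,\ \frac{p^2}2\,PV(2p)\Big).$$

Four points deserve mention. First, the setting of (1) is the special case $F_t=0$, with the finitely many jump returns treated as exceptional. RNT estimators are unbiased under constant volatility, so the Cramér–Rao inequality gives $\eta\ge p^2/2$. The new variance is thus never larger than the one in (1).

Second, the limit is that of JR. They show in their Theorem 3.8 that it is efficient in the constant volatility model and in a class of continuous stochastic volatility models. We use the word "efficient" in this sense. The jumps in Assumption 2 therefore cost nothing to first order, and the variance for $IQ$ remains $8\int_0^1\sigma_t^8dt$.

Third, the estimator does not depend on $d$, $\bar\beta$, $H$, $\alpha$ or $\rho$. No index or intensity is estimated.

Fourth, the result has limits. JR also cover matrix-valued or vanishing volatility and $C^3$ test functions, and ADS prove consistency for volatility that is merely càdlàg. We do not treat these cases, or noise that affects every price. Our convergence holds for each fixed model. The tuning sequences are chosen for the proof, and we make no claim about finite sample performance.

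Proposition 1 applied to $2p$, together with the delta method, gives the following.

**Corollary 2** *Under Assumptions 1 and 2, for every $p>0$,*
$$\frac{\sqrt N\,\big(ASF_N(p)-PV(p)\big)}{\sqrt{p^2\,ASF_N(2p)/2}}\xrightarrow{\text{Stable }\mathcal L}\mathcal N(0,1).$$
*Moreover,*
$$\sqrt N\Big(\log\frac{ASF_N(4)}{ASF_N(2)^2}-\log\frac{IQ}{IV^2}\Big)\xrightarrow{\text{Stable }\mathcal L}\mathcal N\Big(0,\ 8\int_0^1\Big(\frac{c_t^2}{IQ}-\frac{c_t}{IV}\Big)^2dt\Big).$$

### 3.3 Illustration

Take $g(x)=x^2$, constant $c$, and $\psi_t(v)=Av^\beta$. Put $v_0=u_0\sqrt N$ and $z=2^{2-\beta}$. The population counterpart of $f_k(u_l)$ is
$$c^2+4cA\,v_0^{\beta-2}\,z^l+4A^2v_0^{2\beta-4}\,z^{2l}.$$
The first bias term dominates $N^{-1/2}$ when $\beta\ge1$. The second, which has no counterpart for $IV$, does so when $\beta\ge3/2$. Both are annihilated by the filter whose weights are the coefficients of
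$$\frac{(x-z)(x-z^2)}{(1-z)(1-z^2)}.$$

When $\beta$ moves over time, the exponents within a window form narrow clusters, and a zero of high order in each cluster serves the same purpose. The leading sampling error is common to all frequencies, so it passes unchanged through every filter in $\mathcal W$. Program (2) performs nearly as well as the ideal filter without knowing it.

## 4 Robustness towards Infinite Variation Jumps

### 4.1 Admissible Jump Models

**Proposition 3** *Suppose that $a$ is locally bounded and*
$$F_t(dx)=\sum_{j=1}^d\frac{A_t^{j+}\mathbf 1_{(0,1]}(x)+A_t^{j-}\mathbf 1_{[-1,0)}(x)}{|x|^{1+\beta^j_t}}\,dx+F_t'(dx).$$
*Here $F'_t$ is a signed measure with $\int(|x|^\alpha\wedge1)|F_t'|(dx)$ locally bounded for some $\alpha\in[0,1)$. The indices take values in a fixed interval $[\beta_*,\beta^*]\subset(0,2)$ and satisfy Assumption 2(ii). Suppose also that each $U\in\{A^{j\pm},\beta^j\}$ is either a semimartingale, or an adapted càdlàg process with $E|U_t-U_s|^2\le C|t-s|^{2H}$, where $0<H\le\frac12$ and $H>(\beta^*-1)/2$. Then Assumption 2 holds.*

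This covers stable and tempered stable jumps of any index in $(0,2)$ and any skewness, including versions run on a business clock whose rate is a semimartingale. With $A^{j\pm}=0$ it covers the jumps allowed by JR.

### 4.2 Failure of Neighborhood Truncation

Each RNT estimator has the form
$$T_N=\frac1{N-m_0+1}\sum_{i=1}^{N-m_0+1}f\big(\sqrt N|r_i|,\dots,\sqrt N|r_{i+m_0-1}|\big),$$
with $m_0$ fixed. The function $f\ge0$ is continuous, nondecreasing in each argument and homogeneous of degree $p>0$. It is scaled so that $Ef(|Z_1|,\dots,|Z_{m_0}|)=1$ for independent standard normals. Multipower variations have this form as well.

**Proposition 4** *Let $r_i=\Delta_iY$ and $Y=\sigma B+X$, where $\sigma>0$ is constant and $X$ is an independent, nondegenerate, symmetric $\beta$-stable process with $1<\beta<2$. For every such $T_N$ there is $\epsilon>0$ with*
$$P\big(T_N-\sigma^p\ge\epsilon N^{\beta/2-1}\big)\to1 .$$
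*In particular, $\sqrt N(T_N-\sigma^p)\to\infty$ in probability.*

For the related bias of bipower variation at $\beta=1$, see Vetter (2010).

## 5 Conclusion

Integrated quarticity can be estimated with the same first order precision under stable-like jumps of infinite variation as in the absence of jumps, provided volatility is a semimartingale bounded away from zero and the jump measure has the regularity in Assumption 2. The same holds for all powers of volatility. The jump bias need not be identified, because a filter that flattens the signature is enough to remove it. Practical choices of the tuning sequences and the treatment of microstructure noise remain open.

## A Proofs of Propositions

We decompose each signature into its target, a jump bias, a term common to all frequencies, and a small remainder (Section A.3). We then construct a filter that removes the bias (Section A.4) and analyze the common term (Section A.5).

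Throughout, $N$ is large. The constant $C$ may change from line to line but does not depend on $N,i,k,l$ or $q$. We write $\|\cdot\|_a$ for the $L^a$ norm and $E_{i-1}$ for expectation given $\mathcal F_{t_{i-1}}$. JS refers to Jacod and Shiryaev (2003).

### A.1 Basic Setting

To *stop* the model at a stopping time $\tau$ means the following. We set $\sigma_t=1$ for $t\ge\tau$, replace $X_t$ by $X_{t\wedge\tau}$, multiply $b,A^j,\varphi,R$ by $\mathbf 1_{\{t<\tau\}}$, and keep the errors $r_i-\Delta_iY$. Nothing changes on $\{\tau>1\}$, so it suffices to treat stopped models with $P(\tau\le1)$ arbitrarily small.

If $\tau$ precedes the stopping time in Assumption 2(i), the stopped model satisfies the moment bound there without the indicator. To see this, replace $\Gamma_t$ by $C(\Gamma_t+P(\tau\le t))$ and use $2H\le1$. After a first stop we may thus assume that Assumption 2(i) holds on all of $[0,1]$, and that $1/C_0\le c\le C_0$.

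Next we remove the drift, as in Mykland and Zhang (2009). The ratio $b/\sigma$ is bounded. After a second stop, the continuous positive martingale
$$\exp\Big(-\int_0^t\frac{b_s}{\sigma_s}dB_s-\frac12\int_0^t\frac{b_s^2}{c_s}ds\Big)$$
is bounded as well. Use it as the density of an equivalent measure. By Girsanov's theorem (JS, Theorem III.3.24), $B+\int(b/\sigma)dt$ becomes a Brownian motion and $X-\int b\,dt$ has exponent $\varphi+R$. The process $c$ remains a semimartingale, and the moment bound survives because the density is bounded. Stable convergence is invariant under an equivalent change of measure. We may therefore assume $b=0$.

Finally, $c$ is a bounded semimartingale. After a third stop, $c=c_0+c^F+c^M$, where $c^F$ is adapted with bounded total variation $\operatorname{Var}(c^F)$, and $c^M$ is a martingale with bounded $\langle c^M\rangle$. Enlarging $\Gamma$, we have for $s\le t$,
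$$\begin{aligned}&E\big[\operatorname{Var}(c^F)_t-\operatorname{Var}(c^F)_s\big]+E(c^M_t-c^M_s)^2+E(c_t-c_s)^2\le\Gamma_t-\Gamma_s,\\ &\|\varphi_t(v)-\varphi_s(v)\|_2\le v^{\bar\beta}(\Gamma_t-\Gamma_s)^H .\end{aligned}\tag{3}$$
Put $\gamma_i=\Gamma_{t_i}-\Gamma_{t_{i-1}}$ and $\bar\gamma_k=\sum_{i\in I_k}\gamma_i$. For $0<a\le1$, Jensen's inequality gives
$$\frac1N\sum_i\gamma_i^a\le CN^{-a},\qquad \frac1n\sum_k\bar\gamma_k^a\le Cn^{-a}.\tag{4}$$

### A.2 Additional Notation and Preliminary Results

**Lemma 5** *Let $(\hat w,\hat\theta)$ solve (2) for a sequence $S$. For every $w\in\mathcal W$ and $\theta\in\mathbb R$,*
$$|\hat\theta-\theta|\le2^{L+1}\max_{0\le l\le L}|(w*S)(l)-\theta| .$$

**Proof.** Call the maximum $\varepsilon$. By optimality, $|(\hat w*S)(l)-\hat\theta|\le\varepsilon$ for all $l\le L$. Let $\Sigma=\sum_{j,l}\hat w_jw_lS(j+l)$. Since both filters sum to one,
$$\Sigma-\theta=\sum_j\hat w_j\big((w*S)(j)-\theta\big),\qquad \Sigma-\hat\theta=\sum_lw_l\big((\hat w*S)(l)-\hat\theta\big).$$
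Each expression is at most $2^L\varepsilon$ in absolute value. ∎

Fix $u=u_l$. Put $v=u\sqrt N\ge1$ and $\chi_N=N^{\bar\beta/2-1}$, so that $v^{\bar\beta}/N\le\chi_N$. The quantities $M$, $2^L$ and $1/u$ are $N^{o(1)}$, uniformly in $l$. Hence any sequence of order $N^{-\delta}$, $\delta>0$, is smaller than every fixed power of $u$. By Assumption 2, this applies to
$$\chi_N,\qquad \sqrt N\,\chi_NN^{-H},\qquad \sqrt N\,N^{\alpha/2-1}.\tag{5}$$

Define the affine map $\pi_u:\mathbb C\to\mathbb R^2$ by
$$\pi_u(z)=\big(2(1-\operatorname{Re}z)/u^2,\ \operatorname{Im}z/u\big).$$
Its Lipschitz constant is $2u^{-2}$. Let
$$\Lambda_t=\frac{u^2c_t}2+\frac{\varphi_t(v)}N,\qquad \mu_t=\pi_u(e^{-\Lambda_t}),\qquad \xi_i=\pi_u(e^{\mathrm iv\Delta_iY}).$$
We decompose $\xi_i=\mu_{t_{i-1}}+\delta_i+D_i$, where $D_i=\xi_i-E_{i-1}\xi_i$. The Gaussian counterpart of $D_i$ is
$$D_i^0=(x_i^2-c_{t_{i-1}},\ x_i),\qquad x_i=\sigma_{t_{i-1}}Z_i,\qquad Z_i=\sqrt N\Delta_iB .$$
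Let $\mathcal S$ be the segment $[1/C_0,C_0]\times\{0\}$.

**Lemma 6** *The following bounds hold.*

*(a) $|\mu_t-(c_t,0)|\le Cu$, and $E_{i-1}\xi_i$ lies within distance $Cu$ of $\mathcal S$.*

*(b) For $s\le t$, $\ \|\mu_t-\mu_s-(c_t-c_s,0)\|_2\le Cu(\Gamma_t-\Gamma_s)^{1/2}+Cu^{-2}\chi_N(\Gamma_t-\Gamma_s)^H$.*

*(c) $E|D_i|^4\le C$ and $E|D_i-D_i^0|^2\le C(u^2+\gamma_i^{1/2})$.*

*(d) $N^{-1}\sum_iE|\delta_i|\le CuN^{-1/2}$.*

**Proof.** Consider $\pi_u(e^{-u^2c/2-z})$ for $c\in[1/C_0,C_0]$ and $|z|\le C\chi_N$. It equals $(c,0)+O(u^2)$. Its derivative in $c$ is $(1,0)+O(u^2)$, and its derivative in $z$ is $O(u^{-2})$. Together with (3), this proves (b) and the first part of (a).

By Itô's formula (JS, Theorem II.2.42), the process $e^{\mathrm ivX_t}+\int_0^te^{\mathrm ivX_s}\psi_s(v)ds$ is a local martingale. It is bounded, hence a martingale. Consequently,
$$E_{i-1}|e^{\mathrm iv\Delta_iX}-1|^2=2\big(1-\operatorname{Re}E_{i-1}e^{\mathrm iv\Delta_iX}\big)\le C\chi_N .$$
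Let $y_i=\sqrt N\int_{t_{i-1}}^{t_i}\sigma_{s-}dB_s$, whose conditional moments of all orders are bounded. We have
$$|\xi_i-\pi_u(e^{\mathrm iuy_i})|\le2u^{-2}|e^{\mathrm iv\Delta_iX}-1|,\qquad |\pi_u(e^{\mathrm iuy})-(y^2,y)|\le u^2(y^4+|y|^3).$$
It follows that
$$E_{i-1}|\xi_i-(y_i^2,y_i)|^4\le C(u^{-8}\chi_N+u^8)\le Cu^8 .$$
Since $E_{i-1}(y_i^2,y_i)\in\mathcal S$, this completes (a). It also bounds $E|D_i|^4$.

The Burkholder–Davis–Gundy inequality, boundedness of $\sigma$ and (3) give $E|y_i-x_i|^4\le C\gamma_i$. Hence $E|(y_i^2,y_i)-(x_i^2,x_i)|^2\le C\gamma_i^{1/2}$. Conditional centering does not increase second moments, so (c) follows.

For (d), put $s=t_{i-1}$ and $e_t=e^{\mathrm iv(Y_t-Y_s)}$. As above,
$$e_t+\int_s^te_{t'}\big(N\Lambda_{t'}+R_{t'}(v)\big)dt'$$
is a martingale. For $t\le t_i$ this gives $E|e_t-1|^2\le Cu^2$. Applying the product rule to $e_te^{N(t-s)\Lambda_s}$ yields
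$$E_{i-1}e_{t_i}-e^{-\Lambda_s}=\int_s^{t_i}e^{-N(t_i-t)\Lambda_s}\,E_{i-1}\big[e_t\big(N\Lambda_s-N\Lambda_t-R_t(v)\big)\big]dt .$$
The exponential factor is bounded. For the volatility part of $\Lambda$, write $e_t=1+(e_t-1)$ and use (3):
$$E\big|E_{i-1}[e_t(c_t-c_s)]\big|\le\gamma_i+Cu\gamma_i^{1/2}.$$
We bound the $\varphi$ and $R$ parts in absolute value and then apply $\pi_u$. The result is
$$E|\delta_i|\le C\big(\gamma_i+u\gamma_i^{1/2}+u^{-2}\chi_N\gamma_i^H+u^{-2}N^{\alpha/2-1}\big).$$
Now (4) and (5) give (d). ∎

### A.3 Decomposition of the Signature

Let $S_q^Y(l)$ be the signature computed from the increments $\Delta_iY$. Let $\mathcal I_q$ be the set of return indices in window $q$. Write $c_{(k)}$ and $\mu_{(k)}$ for the values of $c$ and $\mu$ at the start of block $k$. Define
$$\Theta_q(l)=\frac1N\sum_{i\in\mathcal I_q}g\big(c_{t_{i-1}}+2v^{-2}\operatorname{Re}\varphi_{t_{i-1}}(v)\big),\qquad v=u_l\sqrt N,$$
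$$D_k^*=\frac1m\sum_{i\in I_k'}c_{t_{i-1}}(Z_i^2-1),\qquad V_k^*=\frac1m\sum_{i\in I_k''}(c_{t_{i-1}}-c_{(k)}),$$
$$\Xi_q=\frac1N\sum_{k\in\mathcal K_q}\sum_{i\in I_k}g'(c_{(k)})c_{t_{i-1}}(Z_i^2-1)+\frac mN\sum_{k\in\mathcal K_q}g''(c_{(k)})D_k^*V_k^* .$$
The essential feature is that $\Xi_q$ does not depend on $l$.

**Lemma 7** *There are events $\Omega_N$ with $P(\Omega_N)\to1$ such that, for all $l\le2L$,*
$$\sum_{q=1}^ME\big[|S_q^Y(l)-\Theta_q(l)-\Xi_q|\,\mathbf 1_{\Omega_N}\big]\le C(MN)^{-1/2}.$$

**Proof.** *Step 1: a smooth representation.* Before projection, $\hat c_I(u)$ equals $\Phi_u$ evaluated at the average of $\xi_i$ over $I$, where
$$\Phi_u(y)=-u^{-2}\log\big(1-u^2(y_1-y_2^2-u^2y_1^2/4)\big).$$
This function is smooth in $(u,y)$ near $\{0\}\times\mathcal S$, and $\Phi_0(y)=y_1-y_2^2$.

Choose $\epsilon>0$ so that, for small $u$, $\Phi_u$ takes values in a compact subset of $(0,\infty)$ on the $3\epsilon$-neighborhood of $\mathcal S$. Multiply $g\circ\Phi_u$ by a fixed smooth cutoff that equals one on the $\epsilon$-neighborhood and vanishes outside the $2\epsilon$-neighborhood. Call the product $G$, suppressing $u$. Its derivatives in $(u,y)$ of each order are bounded on $\mathbb R^2$, uniformly for small $u$. By Lemma 6(a),
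$$G(\mu_t)=g\big(c_t+2v^{-2}\operatorname{Re}\varphi_t(v)\big),$$
$$\nabla G(\mu_t)=(g'(c_t),0)+O(u),\qquad \nabla^2G(\mu_t)\,(1,0)^\top=(g''(c_t),0)^\top+O(u).\tag{6}$$

For block $k$, let $D'$, $\delta'$ and $V'$ be the averages over $I_k'$ of $D_i$, $\delta_i$ and $\mu_{t_{i-1}}-\mu_{(k)}$. Define $D''$, $\delta''$ and $V''$ in the same way over $I_k''$. Burkholder's inequality and Lemma 6(c) give
$$\|D'\|_4+\|D''\|_4\le Cm^{-1/2}.$$
Let $\Omega_N$ be the event that $|D'|,|D''|\le\epsilon/2$ for all $k$ and $l$. Then $P(\Omega_N^c)\le CLnm^{-2}\to0$. On $\Omega_N$, Lemma 6(a) places all block and half-block averages of $\xi_i$ within $\epsilon$ of $\mathcal S$. There the projection is inactive, and $g(\hat c_I)$ equals $G$ evaluated at the average over $I$.

*Step 2: expansion of one block.* Evaluate the derivatives of $G$ at $\mu=\mu_{(k)}$. For any $y',y''\in\mathbb R^2$, Taylor's formula gives
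$$\begin{aligned}&2G\big(\mu+\tfrac{y'+y''}2\big)-\tfrac12G(\mu+y')-\tfrac12G(\mu+y'')\\&\qquad=G(\mu)+\tfrac12\nabla G\cdot(y'+y'')+\tfrac12y'^\top\nabla^2G\,y''+O(|y'|^3+|y''|^3).\end{aligned}$$
Take $y'=V'+D'$ and $y''=V''+D''$, and handle $\delta',\delta''$ by the Lipschitz property of $G$. Put
$$Q_k=\frac1{2m}\sum_{i\in I_k}|\mu_{t_{i-1}}-\mu_{(k)}|^2,\qquad \bar G_k=\frac1{2m}\sum_{i\in I_k}G(\mu_{t_{i-1}}).$$
Then $\bar G_k=G(\mu)+\frac12\nabla G\cdot(V'+V'')+O(Q_k)$. Since $V'$ and $V''$ are bounded, on $\Omega_N$ we obtain
$$\begin{aligned}f_k(u)-\bar G_k={}&\tfrac12\nabla G\cdot(D'+D'')+\tfrac12(V'+D')^\top\nabla^2G\,D''+\tfrac12D'^\top\nabla^2G\,V''\\&+O\big(|\delta'|+|\delta''|+|D'|^3+|D''|^3+Q_k\big).\end{aligned}\tag{7}$$
We multiply (7) by $2m/N\le1/n$ and sum within windows. The terms $\bar G_k$ sum to $\Theta_q(l)$. It remains to treat the four terms on the right, which we do on the whole probability space.

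*Step 3: the remainder.* By Lemma 6(b), Lemma 6(d) and (4), its total contribution in $L^1$ is at most
$$C\big(uN^{-1/2}+m^{-3/2}+n^{-1}+u^{-4}\chi_N^2n^{-2H}\big).$$
We have $\chi_Nn^{-H}\le n^{-(1-\bar\beta/2+H)}\le n^{-1/2}$. Both $m^{-3/2}$ and $n^{-1}$ are of order $N^{-3/5}$. The bound is therefore at most $CuN^{-1/2}$.

*Step 4: the linear term.* For $i\in I_k$, the variables
$$\nabla G\cdot D_i-g'(c_{(k)})c_{t_{i-1}}(Z_i^2-1)$$
are martingale differences. By (6) and Lemma 6(c), their second moments are at most $C(u^2+\gamma_i^{1/2})$. Use orthogonality within each window and the Cauchy–Schwarz inequality across windows. Replacing the linear term by the first sum in $\Xi_q$ then costs, in total, at most
$$\frac CN\Big(M\sum_i(u^2+\gamma_i^{1/2})\Big)^{1/2}\le Cu\,(M/N)^{1/2}.$$

*Step 5: the second term.* The vector $V'+D'$ is known at the midpoint of the block, and $D''$ has mean zero given that information. These terms are thus martingale differences in $k$. Since $V'$ is bounded, Lemma 6(b) gives $\|V'\|_4^2\le C\|V'\|_2\le C\bar\gamma_k^H$. Their second moments are consequently at most $Cm^{-1}(m^{-1}+\bar\gamma_k^H)$. As in Step 4, their total contribution is at most
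$$C\big(M(m^{-1}+n^{-H})/N\big)^{1/2}\le CuN^{-1/2}.$$

*Step 6: the third term.* Let $D'^0$ be the average of $D_i^0$ over $I_k'$. Its first coordinate is $D_k^*$. By Lemma 6(c) and $m^{-1}\sum_{i\in I'_k}\gamma_i^{1/2}\le Cm^{-1/2}\le Cu^2$,
$$\|D'-D'^0\|_2\le Cum^{-1/2}.$$
Also $\|V_k^*\|_2\le\bar\gamma_k^{1/2}$, and Lemma 6(b) bounds $V''-(V_k^*,0)$. With (6) and the Cauchy–Schwarz inequality, this gives
$$E\big|D'^\top\nabla^2G\,V''-g''(c_{(k)})D_k^*V_k^*\big|\le Cm^{-1/2}\big(u\bar\gamma_k^{1/2}+u^{-2}\chi_N\bar\gamma_k^H\big).$$
Since $H\le1/2$, we have $m^{-1/2}n^{-H}\le CN^{-H}$. By (4) and (5), replacing the third term by the second sum in $\Xi_q$ costs at most $CuN^{-1/2}$.

Adding the four bounds and using $u\le1/M$ completes the proof. ∎

### A.4 Removing the Jump Bias

Let $\theta_q=N^{-1}\sum_{i\in\mathcal I_q}g(c_{t_{i-1}})$.

**Lemma 8** *Almost surely, for all sufficiently large $N$, every window $q$ admits a filter $w\in\mathcal W$ with*
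$$\max_{0\le l\le L}|(w*\Theta_q)(l)-\theta_q|\le C2^L/N .$$

**Proof.** Fix a path. With $v_l=u_l\sqrt N$, the local bias is
$$h_t(l)=2v_l^{-2}\operatorname{Re}\varphi_t(v_l)=2\sum_jA_t^j\,v_0^{\beta^j_t-2}\,2^{(2-\beta^j_t)l}.$$
For $l\le2L$ we have $|h_t(l)|\le N^{\bar\beta/2-1+o(1)}$. Hence there is a fixed integer $T\ge1$ with $|h_t(l)|^{T+1}\le C/N$. Expand $g(c_t+h_t(l))$ to order $T$ and multiply out the powers of $h_t(l)$. This gives
$$\Theta_q(l)-\theta_q=\sum_sC_s\,x_s^{\,l}+O(1/N),\qquad \sum_s|C_s|\le C,\tag{8}$$
uniformly in $l\le2L$. The sum is finite, and neither $C_s$ nor $x_s$ depends on $l$. Each $\log_2x_s$ is a sum of between one and $T$ numbers $2-\beta_t^j$, with $t$ in the window. In particular,
$$1<2^{2-\bar\beta}\le x_s\le4^T .$$

A window has duration at most $2/M$. By Assumption 2(ii), the points $x_s$ are covered by $\nu'=T\nu^T$ intervals of length $CM^{-\kappa}$. Pick one point $z$ among the $x_s$ from each interval that contains any, and let $\mathcal Z$ be the set of chosen points. Define
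$$\mathcal P(x)=\prod_{z\in\mathcal Z}\Big(\frac{x-z}{1-z}\Big)^{J},\qquad J=\Big\lceil\frac{2\log N}{\kappa\log M}\Big\rceil=O\big((\log N)^{1/3}\big)=o(L).$$

The degree of $\mathcal P$ is at most $\nu'J$, and $\mathcal P(1)=1$. Since every $z$ is bounded away from one, the absolute values of the coefficients sum to at most $C^{\nu'J}$. For large $N$ we have $\nu'J\le L$ and $C^{\nu'J}\le2^L$, simultaneously for all $q$. The coefficient vector $w$ of $\mathcal P$ then belongs to $\mathcal W$.

Each $x_s$ is within $CM^{-\kappa}$ of a point of $\mathcal Z$. Therefore, for large $N$,
$$|\mathcal P(x_s)|\le C^{\nu'J}M^{-\kappa J}\le2^LN^{-2}.$$
The filter $w$ maps the sequence $x_s^l$ to $x_s^l\,\mathcal P(x_s)$, and $x_s^l\le4^{TL}=N^{o(1)}$ for $l\le L$. Applying $w$ to (8) proves the claim. ∎

### A.5 Proposition 1: The CLT

**Lemma 9** *We have*
$$\text{(a)}\quad \frac mN\sum_kg''(c_{(k)})D_k^*V_k^*=o_P(N^{-1/2}),\qquad\quad \text{(b)}\quad \sum_q\theta_q-\int_0^1g(c_t)dt=O_P(m/N).$$

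**Proof.** (a) Let $W_k=g''(c_{(k)})D_k^*V_k^*$, and let $E_{(k)}$ denote expectation given the information at the start of block $k$. Since $V_k^*$ is bounded,
$$EW_k^2\le C\|D_k^*\|_4^2\|V_k^*\|_4^2\le Cm^{-1}\bar\gamma_k^{1/2}.$$
By (4), the martingale sum $(m/N)\sum_k(W_k-E_{(k)}W_k)$ has variance at most $CN^{-1}n^{-1/2}=o(1/N)$.

For the conditional means, split $V_k^*$ according to $c=c_0+c^F+c^M$. The part due to $c^F$ contributes, in $L^1$, at most
$$C\,\frac mN\,E\Big[\max_k|D_k^*|\operatorname{Var}(c^F)_1\Big]\le C\,\frac mN\,(nm^{-2})^{1/4}=o(N^{-1/2}).$$
For the part due to $c^M$, increments after the midpoint of the block drop out, as do products of martingale differences from different intervals. Its contribution in $L^1$ is thus at most
$$\frac CN\sum_iE\big|E_{i-1}[(Z_i^2-1)\Delta_ic^M]\big|.\tag{9}$$

Write $d\langle c^M,B\rangle_t=\lambda_tdt$, where $\lambda$ is predictable and $E\int_0^1\lambda_t^2dt\le C$. Simple predictable processes are dense in the predictable $L^2$ space. Hence there are processes $\lambda^N\to\lambda$ in $L^2(P\otimes dt)$ that are $\mathcal F_{t_{i-1}}$-measurable on each interval $(t_{i-1},t_i]$. Since $Z_i^2-1=2N\int_{t_{i-1}}^{t_i}(B_t-B_{t_{i-1}})dB_t$,
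$$E_{i-1}[(Z_i^2-1)\Delta_ic^M]=2N\,E_{i-1}\int_{t_{i-1}}^{t_i}(B_t-B_{t_{i-1}})(\lambda_t-\lambda_t^N)\,dt .$$
By the Cauchy–Schwarz inequality, (9) is at most $CN^{-1/2}\|\lambda-\lambda^N\|_{L^2(P\otimes dt)}=o(N^{-1/2})$.

(b) The time after the last block contributes $O(m/N)$. On $[t_{i-1},t_i]$, the difference $g(c_t)-g(c_{t_{i-1}})$ equals $g'(c_{t_{i-1}})(c_t^M-c^M_{t_{i-1}})$ plus a term of $L^1$ norm at most $C\gamma_i$. The time integrals of the first part are martingale differences with second moments at most $C\gamma_i/N^2$. Both parts therefore sum to $O_P(1/N)$. ∎

**Proof of Proposition 1.** We first account for the exceptional returns. As a function of the complex average defining it, $g(\hat c_I(u))$ is Lipschitz with constant at most
$$4u^{-2}\sup_{[1/M,M]}|g'|=N^{o(1)}.$$
Indeed, it is constant where the modulus of that average is below $e^{-u^2M/2}$, and $e^{-u^2M/2}\ge1/2$. Changing one return moves a block or half-block average by at most $2/m$. Hence
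$$\sum_q\sum_l|S_q(l)-S_q^Y(l)|=O_P\big(N^{\rho-1+o(1)}\big).\tag{10}$$

Now apply Lemma 5 with $\theta=\theta_q+\Xi_q$ and the filter from Lemma 8. Lemma 5 is deterministic, so this filter may depend on the path. Its weights sum to one and $\Xi_q$ does not depend on $l$. Thus, almost surely for large $N$ and all $q$,
$$|\hat\theta_q-\theta_q-\Xi_q|\le C4^L\Big(\sum_{l=0}^{2L}|S_q(l)-\Theta_q(l)-\Xi_q|+\frac1N\Big).$$
Sum over $q$, and use Lemma 7 and (10):
$$ASF_N(g)-\sum_q\theta_q-\sum_q\Xi_q=O_P\Big(4^L\Big[\frac L{\sqrt{MN}}+N^{\rho-1+o(1)}+\frac MN\Big]\Big).$$
This is $o_P(N^{-1/2})$, because $L=o(\log M)$, $M=N^{o(1)}$ and $\rho<1/2$. By Lemma 9,
$$\sqrt N\Big(ASF_N(g)-\int_0^1g(c_t)dt\Big)=\sum_{i=1}^{N}\zeta_i+o_P(1),\tag{11}$$
where $\zeta_i=N^{-1/2}g'(c_{(k)})c_{t_{i-1}}(Z_i^2-1)$ for $i\in I_k$, and $\zeta_i=0$ for $i>2mn$.

We use the following form of JS, Theorem IX.7.28. Suppose that the $\zeta_i$ are $\mathcal F_{t_i}$-measurable and that:

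1. $E_{i-1}\zeta_i=0$ and $\sum_iE\zeta_i^4\to0$;
2. $\sum_{i\le Nt}E_{i-1}\zeta_i^2\to\mathcal V_t$ in probability for each $t$, with $\mathcal V$ continuous;
3. $E_{i-1}[\zeta_i\Delta_iU]=0$ for $U=B$ and for every bounded martingale $U$ orthogonal to $B$.

Then $\sum_i\zeta_i$ converges stably to a conditionally centered normal variable with variance $\mathcal V_1$.

The first condition is immediate. The second holds with $\mathcal V_t=2\int_0^tc_s^2g'(c_s)^2ds$, because $c$ is bounded and càdlàg. The third holds for $B$ since $E[(Z_i^2-1)Z_i]=0$. It holds for orthogonal martingales since $\zeta_i$ is a stochastic integral with respect to $B$.

This proves the CLT. The sum in (11) is linear in $g$, so the Cramér–Wold device gives the joint statement. ∎

### A.6 Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Take $H=1/2$ if all the processes $U$ are semimartingales. Choose $\bar\beta$ with $\max(1,\beta^*)<\bar\beta<1+2H$. Put
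$$k_1(\beta,v)=v^\beta\int_0^\infty\frac{1-\cos y}{y^{1+\beta}}dy,\qquad k_2(\beta,v)=\int_0^1\frac{vx-\sin vx}{x^{1+\beta}}dx,$$
and define
$$\varphi_t(v)=\sum_j\Big[(A_t^{j+}+A_t^{j-})k_1(\beta_t^j,v)+\mathrm i(A_t^{j+}-A_t^{j-})k_2(\beta_t^j,v)\Big],\qquad b_t=a_t-\int_{|x|\le1}x\,F_t'(dx).$$
The real part of $\varphi$ has the required form. The remainder is
$$R_t(v)=\int(1-e^{\mathrm ivx})F_t'(dx)-\sum_j(A_t^{j+}+A_t^{j-})\int_1^\infty\frac{1-\cos vx}{x^{1+\beta^j_t}}dx .$$
After localization it is bounded by $Cv^\alpha$ for $v\ge1$.

We have $|y-\sin y|\le C|y|^{\bar\beta}$ and $\beta^*<\bar\beta$. Hence $k_1$, $k_2$ and their derivatives in $\beta$ are bounded by $Cv^{\bar\beta}$, uniformly over $\beta\in[\beta_*,\beta^*]$ and $v\ge1$. After localization, therefore,
$$|\varphi_t(v)|\le Cv^{\bar\beta},\qquad |\varphi_t(v)-\varphi_s(v)|\le Cv^{\bar\beta}\sum_U|U_t-U_s|.$$
As in Section A.1, a localized semimartingale satisfies $E|U_t-U_s|^2\le\Gamma_t-\Gamma_s\le C(\Gamma_t-\Gamma_s)^{2H}$ for a bounded nondecreasing $\Gamma$. The other processes satisfy the required bound by hypothesis. This gives Assumption 2(i). ∎

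**Proof of Proposition 4.** A symmetric stable variable is a normal variance mixture. The vector $(\sqrt Nr_i)_i$ thus has the law of
$$\big((\sigma^2+N^{1-2/\beta}G_i)^{1/2}Z_i\big)_i ,$$
where the $G_i$ are i.i.d. positive $\beta/2$-stable variables, independent of the standard normals $Z_i$. Let $\iota_i$ be the indicator of $N^{1-2/\beta}G_i\ge3\sigma^2$. The stable tail gives $p_N=P(\iota_i=1)\sim C'N^{\beta/2-1}$ with $C'>0$.

By monotonicity and homogeneity, $T_N$ is at least $\sigma^p$ times the average over $i$ of
$$f\big((1+\iota_i)|Z_i|,\dots,(1+\iota_{i+m_0-1})|Z_{i+m_0-1}|\big).$$
These variables are $(m_0-1)$-dependent and have bounded variance. Their average is therefore within $O_P(N^{-1/2})$ of their mean, which is
$$1+p_N\sum_{j=1}^{m_0}d_j+O(p_N^2).$$
Here $d_j\ge0$ is the increase in $Ef(|Z_1|,\dots,|Z_{m_0}|)$ caused by doubling the $j$th argument.

If every $d_j$ were zero, continuity would imply that doubling any one argument never changes $f$. Then $f(x)=f(2x)=2^pf(x)$ for all $x$, which contradicts $Ef=1$. Hence $\sum_jd_j>0$. Since $N^{-1/2}=o(p_N)$ for $\beta>1$, the claim follows. ∎
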